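# On Inverting the Likelihood Equations of Attractive von Mises-Fisher Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hornik and Grün showed that the likelihood equation for the concentration of a von Mises-Fisher distribution can be solved in closed form, up to an error bounded uniformly in the dimension and the concentration. We prove a corresponding theorem for networks of unit vectors in $\mathbb R^d$, $d\ge2$, with interactions $\kappa_{ij}x_i'x_j$ and all $\kappa_{ij}\ge0$. If $C$ is the matrix of expected inner products and no vertex has more than $\Delta$ neighbors, then $|\kappa_{ij}+(d-1)(C^{-1})_{ij}|\le1+4\Delta$ for $i\ne j$, whatever the dimension, the size of the network and the strength of the couplings. The order in $\Delta$ is optimal, and no such bound holds if negative couplings are allowed. For arbitrary degrees we enclose every coupling in an explicit interval determined by $C$. We also compare the maximum likelihood estimate with a Gaussian one for arbitrary data. Finally, we show that one observation reveals the graph on $p$ vertices when $d$ is a large multiple of $\log p$, provided that the non-zero couplings and their row sums are of order $d$. The proofs combine a Cramér-Rao projection with the recently established Lee-Yang theorem for spheres.

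*Keywords:* Maximum likelihood; von Mises-Fisher distribution; Graphical model; Mean field inversion; Lee-Yang theorem.

## 1. Introduction

Let $d,p\ge2$, and let $K=(\kappa_{ij})$ be a symmetric $p\times p$ matrix with zero diagonal. Random vectors $x_1,\dots,x_p$ on the unit sphere $\mathbb S^{d-1}$ form a *von Mises-Fisher network* with couplings $K$ if their joint density, relative to independent uniform vectors, is

$$f(x|K)=\frac1{Z(K)}\exp\Big(\sum_{i<j}\kappa_{ij}x_i'x_j\Big).$$

Given the other vectors, $x_i$ is von Mises-Fisher with parameter $\theta_i=\sum_j\kappa_{ij}x_j$. The pairs with $\kappa_{ij}\neq0$ are the edges of the network, and we call $K$ *attractive* if all $\kappa_{ij}\ge0$. For $d=2$ these networks are submodels of the torus graphs of Klein et al. (2020). In statistical mechanics, attractive networks are the $O(d)$ ferromagnets.

Write

$$q_{ij}=x_i'x_j,\qquad \rho_{ij}=Eq_{ij},\qquad C=C(K)=(\rho_{ij}),\qquad \Omega=C^{-1}=(\omega_{ij}).$$

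As the density is positive, $C$ is positive definite. If $\hat C=(\hat\rho_{ij})$ is the average of $(q_{ij})$ over $n$ independent observations, the log-likelihood is $n(\sum_{i<j}\kappa_{ij}\hat\rho_{ij}-\log Z(K))$, and the unrestricted likelihood equations are

$$C(\hat K)=\hat C.$$

Maximum likelihood estimation thus requires inverting the map $K\mapsto C(K)$.

For $p=2$ this map is the Bessel function ratio $R_\nu=I_{\nu+1}/I_\nu$ with $\nu=d/2-1$. Tanabe et al. (2007) located $R_\nu^{-1}(\rho)$ between $(d-2)\rho/(1-\rho^2)$ and $d\rho/(1-\rho^2)$. By inverting bounds of the type introduced by Amos (1974), Hornik and Grün (2012) replaced this interval by one of bounded length. Their results imply

$$0\le R_\nu^{-1}(\rho)-(d-1)\frac{\rho}{1-\rho^2}\le2,\qquad d\ge2,\quad 0\le\rho<1, \tag{1}$$

and that the difference tends to $1/2$ as $\rho\to1$. Much sharper scalar bounds are now available (Segura and Suzuki 2026).

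For general networks, even evaluating $Z(K)$ is difficult. Statisticians have used saddlepoint approximations (Kume, Preston, and Wood 2013) or have avoided $Z(K)$ by score matching (Mardia, Kent, and Laha 2016). In physics it is customary to read the couplings off the inverse correlation matrix, a rule known as mean field inversion (Kappen and Rodríguez 1998). Barton et al. (2014) derive this rule for the $O(d)$ model, with a first correction, by a saddlepoint expansion in $1/d$.

Rigorous results for large $d$ concern the forward problem. They include the expansion of Kupiainen (1980) on lattices above the limiting critical temperature, Gaussian limits for periodic models (Aru and Korzhenkova 2024; Jiang, Hou, and Li 2026), and the log-determinant approximation of Tang, Khoo, and Ying (2025) for $d$ large relative to $p$. We know of no bound for the inverse that is uniform in the dimension, the number of vertices and the coupling strength. One obstacle is that large networks undergo phase transitions at couplings of order $d$, so that correlations need not decay with distance.

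Our starting point is that $\rho/(1-\rho^2)=-\omega_{12}$ when $p=2$. Equation 1 therefore says that mean field inversion has bounded error for a single edge. We prove that for every attractive network and all $i\ne j$,

$$|\kappa_{ij}+(d-1)\omega_{ij}|\le\min\Big(1+4\sqrt{\deg(i)\deg(j)},\ \sqrt{\omega_{ii}\omega_{jj}}\Big). \tag{2}$$

Section 2 contains the proof and an extension to networks with a mean direction. Section 3 finds the exact limit of the error at high concentration, and shows that neither the dependence on the degrees nor attractiveness can be dropped. Equation 2 bounds the MLE in terms of $\hat C$ whenever the likelihood equations have an attractive solution. Section 4 gives a weaker, mean square bound for the constrained MLE with arbitrary data, and a guarantee for learning the graph from a single observation.

## 2. Amos-Type Bounds for Networks

Throughout this section $K$ is attractive. Let

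$$H_i=\theta_i'x_i,\qquad h_i=EH_i=\sum_j\kappa_{ij}\rho_{ij},\qquad \delta_i=\sum_j\min(1,2\kappa_{ij}/d).$$

The *effective degree* $\delta_i$ is at most $\deg(i)$. For $i\ne j$, let

$$\tau_{ij}=\frac{\kappa_{ij}\,E(1-q_{ij}^2)}{d-1}.$$

We use one deep result from the literature.

**Lee-Yang theorem.** *For an attractive network on any finite number of vertices and a unit vector $u\in\mathbb R^d$, we have $E\exp(\sum_jz_ju'x_j)\ne0$ whenever all $z_j$ have positive real part.*

For $d=2,3$ this is classical (see Dunlop and Newman 1975). It was recently proved for all $d\ge2$; see Theorem 1.1 of arXiv:2612.44175 and Sun (2026).

Let $M=\sum_jb_jx_j$ with all $b_j\ge0$. By the Lee-Yang theorem, and Hurwitz's theorem if some $b_j$ vanish, $z\mapsto Ee^{zu'M}$ has only imaginary zeros. It is even and of exponential type, so Hadamard's theorem gives

$$Ee^{zu'M}=\prod_k(1+c_kz^2),\qquad c_k\ge0,\quad\sum_kc_k<\infty. \tag{3}$$

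The use of such products to obtain moment inequalities goes back to Newman (1975).

**Lemma 1.** *For $i\ne j$,*

$$0\le\tau_{ij}\le\rho_{ij},\qquad \kappa_{ij}(1-\rho_{ij})\le\min(\kappa_{ij},d/2).$$

*Proof.* Put $\kappa=\kappa_{ij}$, and let $E_\kappa$ refer to the density proportional to $e^{\kappa q}(1-q^2)^{(d-3)/2}$ on $(-1,1)$. Expand all exponential factors of $f$ other than $e^{\kappa q_{ij}}$ into power series, and integrate out the vectors other than $x_i$ and $x_j$ one at a time.

The uniform average of $\prod_{l=1}^my_l'x$ over $x$ is zero for odd $m$. For even $m$ it is a positive multiple of the sum, over all pairings, of the products of the paired inner products. Each integration therefore preserves non-negativity of the coefficients. Hence there are $w_k\ge0$ such that, for bounded $\phi$,

$$E\phi(q_{ij})=\sum_{k\ge0}w_kE_\kappa\big(\phi(q)q^k\big).$$

Evaluating the expansion at $x_i=x_j$ shows that the $w_k$ are summable.

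Integration by parts gives

$$(d-1)E_\kappa q^{k+1}=\kappa E_\kappa\big((1-q^2)q^k\big)+kE_\kappa\big((1-q^2)q^{k-1}\big).$$

The last term is non-negative, as one sees by pairing $q$ with $-q$. Summing with weights $w_k$ yields $\tau_{ij}\le\rho_{ij}$. Clearly $\tau_{ij}\ge0$, so also $\rho_{ij}\ge0$.

Next, $q$ and $q^k$ have non-negative covariance under $E_\kappa$. For odd $k$, both increase with $q$. For even $k$, conditioning on $|q|$ replaces $q$ by $|q|\tanh(\kappa|q|)$, and both functions are then non-decreasing in $|q|$. Summing again gives $\rho_{ij}\ge E_\kappa q=R_\nu(\kappa)$. For $\kappa>0$, the bound of Amos (1974)

$$R_\nu(\kappa)\ge\frac{\kappa}{d/2+\sqrt{\kappa^2+d^2/4}}\ge1-\frac d{2\kappa}$$

completes the proof. □

At couplings of order $d$, the variable $H_i$ is itself of order $d$. The next lemma shows that its standard deviation is only of order $\sqrt d$, whatever the rest of the network looks like, and that this bound persists for arbitrarily strong couplings.

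**Lemma 2.** *For all $i$,*

$$\operatorname{Var}(H_i)\le\min(h_i,\ 2d\delta_i).$$

*Proof.* Let $K(t)$ be obtained from $K$ by multiplying row and column $i$ by $t$, and put $g(t)=Z(K(t))/Z(K(0))$. By rotation invariance, $g(t)$ is the expectation of $e^{tu'\theta_i}$ in the network with vertex $i$ deleted. By Equation 3, $g(t)=\prod_k(1+c_kt^2)$, and so

$$\operatorname{Var}(H_i)=(\log g)''(1)=\sum_k\frac{2c_k(1-c_k)}{(1+c_k)^2}\le\sum_k\frac{2c_k}{1+c_k}=(\log g)'(1)=h_i.$$

For the second bound we use an argument of Borel-Carathéodory type. Let $U=\sum_j\kappa_{ij}(1-q_{ij})\ge0$, which has the same variance as $H_i$. The function

$$Ee^{zU}=e^{z\sum_j\kappa_{ij}}\,g(1-z)/g(1)$$

has no zeros in $\operatorname{Re}z<1$. Let $\psi$ be its analytic logarithm there, with $\psi(0)=0$. Then $\operatorname{Re}\psi(z)\le\psi(\operatorname{Re}z)$, and $\psi(y)\le0$ for real $y\le0$.

For $0\le y<1$, $\psi'(y)$ is the mean of $U$ under the attractive couplings $K(1-y)$. Lemma 1 bounds it by $a/(1-y)$, where $a=\sum_j\min(\kappa_{ij},d/2)=d\delta_i/2$. Hence

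$$\psi(y)\le-a\log(1-y)\le a\big(y+\tfrac12y^2+\tfrac34y^3\big),\qquad0\le y\le\tfrac23.$$

The last inequality holds at $y=2/3$ because $\log3<10/9$, and for smaller $y$ because $(-\log(1-y)-y-y^2/2)/y^3$ is increasing.

The Taylor coefficients of $\psi$ are real. With $r=2/3$ we therefore get

$$\begin{aligned}
\psi''(0)&=\frac4{\pi r^2}\int_{-\pi}^{\pi}\operatorname{Re}\psi(re^{\mathrm i\varphi})\cos^2\varphi\,d\varphi\\
&\le\frac{8a}{\pi r^2}\int_0^{\pi/2}\Big(r\cos^3\varphi+\frac{r^2}2\cos^4\varphi+\frac{3r^3}4\cos^5\varphi\Big)d\varphi\\
&=\frac{8a}\pi\Big(1+\frac{3\pi}{32}+\frac4{15}\Big)\le4a,
\end{aligned}$$

as the last bracket is less than $1.562<\pi/2$. Since $\psi''(0)=\operatorname{Var}(U)$, the result follows. □

**Theorem 1.** *Let $d\ge2$, let $K$ be attractive, and put $\gamma_i=\min(\omega_{ii}-1,\,4\delta_i)$. Then for all $i$,*

$$0\le\sum_j\kappa_{ij}\rho_{ij}-(d-1)(\omega_{ii}-1)\le\gamma_i, \tag{4}$$

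*and for all $i\ne j$,*

$$-\sqrt{\gamma_i\gamma_j}\le\kappa_{ij}+(d-1)\omega_{ij}\le\rho_{ij}+\sqrt{\gamma_i\gamma_j}. \tag{5}$$

*Proof.* Let $P_i=I-x_ix_i'$, and define the score

$$s_i=(d-1)x_i-P_i\theta_i=(d-1+H_i)x_i-\theta_i.$$

For a smooth $\mathbb R^d$-valued function $F$ of $x_1,\dots,x_p$, let $D_iF$ be its Jacobian with respect to $x_i$. The divergence theorem on the sphere says that $\operatorname{tr}(P_iD_iF)$ and $(d-1)x_i'F$ have the same uniform average over $x_i$. Applying it to $fF$ gives

$$E\,s_i'F=E\operatorname{tr}(P_iD_iF). \tag{6}$$

With $F=x_k$ we find that $Es_i'x_k$ equals $d-1$ if $k=i$, and zero otherwise.

Next we take $F=s_j$. We have $D_is_i=(d-1+H_i)I+x_i\theta_i'$. For $j\neq i$ we have $D_is_j=-\kappa_{ij}P_j$ and $\operatorname{tr}(P_iP_j)=d-2+q_{ij}^2$. Thus the matrix $A=(Es_i's_j)/(d-1)$ has entries

$$A_{ii}=d-1+h_i,\qquad A_{ij}=-\kappa_{ij}+\tau_{ij}\le0\quad(i\ne j). \tag{7}$$

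Equip random vectors in $\mathbb R^d$ with the inner product $E\,y'z$. As in the proof of the Cramér-Rao inequality, project $s_i$ onto the span of $x_1,\dots,x_p$. The projection is $(d-1)\sum_k\omega_{ik}x_k$. If $r_i$ denotes the residual, then

$$\Gamma:=\frac{(E\,r_i'r_j)}{d-1}=A-(d-1)\Omega\succeq0. \tag{8}$$

Entry by entry, this reads

$$\Gamma_{ii}=h_i-(d-1)(\omega_{ii}-1),\qquad\kappa_{ij}+(d-1)\omega_{ij}=\tau_{ij}-\Gamma_{ij}. \tag{9}$$

Since $|\Gamma_{ij}|\le\sqrt{\Gamma_{ii}\Gamma_{jj}}$, and $0\le\tau_{ij}\le\rho_{ij}$ by Lemma 1, it remains to show that $\Gamma_{ii}\le\gamma_i$.

The difference between $s_i$ and $(H_i-h_i)x_i$ lies in the span of the $x_k$. So $r_i$ is also the residual of $(H_i-h_i)x_i$, and Lemma 2 gives

$$\Gamma_{ii}\le\frac{\operatorname{Var}(H_i)}{d-1}\le\frac{2d}{d-1}\,\delta_i\le4\delta_i.$$

Finally, Equation 6 with $F=\theta_i$, together with Lemma 2, gives

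$$E\|\theta_i\|^2=(d-1)h_i+EH_i^2\le h_i(d+h_i).$$

The number $1/\omega_{ii}$ is the squared distance from $x_i$ to the span of the other $x_k$, and this span contains $\theta_i$. Hence, if $\theta_i$ is not identically zero,

$$\frac1{\omega_{ii}}\le1-\frac{h_i^2}{E\|\theta_i\|^2}\le\frac d{d+h_i}.$$

Thus $h_i\le d(\omega_{ii}-1)$, which also holds if $\theta_i\equiv0$. By Equation 9, $\Gamma_{ii}\le\omega_{ii}-1$. □

For $p=2$, Equation 4 gives $(d-1)\rho/(1-\rho^2)\le R_\nu^{-1}(\rho)\le d\rho/(1-\rho^2)$, the inverses of two of the bounds of Amos. Equation 5 gives the boundedness expressed in Equation 1, with worse constants.

**Corollary 1.** *Every attractive network satisfies Equation 2. In particular, if $\kappa_{ij}=0$ for some $i\ne j$, the partial correlation $-\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}$ is at most $1/(d-1)$ in absolute value.*

*Proof.* Use $\rho_{ij}\le1$, $\delta_i\le\deg(i)$, and the Cauchy-Schwarz inequality

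$$1+\sqrt{(\omega_{ii}-1)(\omega_{jj}-1)}\le\sqrt{\omega_{ii}\omega_{jj}}.\qquad\square$$

Thus the Gaussian rule that conditional independence implies zero partial correlation holds to within $1/(d-1)$ in every attractive network, with no restriction on the degrees.

We will also need concentration of the individual inner products.

**Lemma 3.** *For all $i,j$ and $s\ge-d/32$,*

$$Ee^{s(q_{ij}-\rho_{ij})}\le e^{8s^2/d}.$$

*In particular, $\operatorname{Var}(q_{ij})\le16/d$.*

*Proof.* Let $\Phi(y)={}_0F_1(;d/2;y/4)=\prod_k(1+y/j_{\nu,k}^2)$, where the $j_{\nu,k}$ are the positive zeros of the Bessel function $J_\nu$. The first Taylor coefficients of $\Phi$ give

$$\sum_kj_{\nu,k}^{-2}=\frac1{2d},\qquad\sum_kj_{\nu,k}^{-4}=\frac1{2d^2(d+2)}.$$

Also, $j_{\nu,1}^2>(\nu+1)(\nu+5)>d^2/4$ (Lorch 1993).

Let $M=x_i+x_j$, so that $\|M\|^2=2+2q_{ij}\le4$. Averaging Equation 3 over $u$ gives

$$E\Phi(y\|M\|^2)=\prod_k(1+c_ky),\qquad\sum_kc_k=\frac{E\|M\|^2}{2d}.$$

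For $y\ge-d^2/32$ we have $y\|M\|^2/j_{\nu,k}^2\ge-1/2$. The left side is therefore positive on this half-line, and so is every factor on the right. The product is then at most $\exp(yE\|M\|^2/(2d))$. On the other hand, $\log(1+c)\ge c-c^2$ for $c\ge-1/2$, so

$$\Phi(y\|M\|^2)\ge\exp\Big(\frac{y\|M\|^2}{2d}-\frac{8y^2}{d^3}\Big).$$

Taking $y=ds$ proves the first claim, and expanding at $s=0$ proves the second. □

Let $\Theta$ be the symmetric matrix with diagonal entries $1+h_i/(d-1)$ and off-diagonal entries $-\kappa_{ij}/(d-1)$. Let $B_{ik}=\operatorname{Cov}(H_i,q_{ik})$. Equation 6 with $F=x_k$, and Lemmas 2 and 3, give

$$\Theta C=I-\frac B{d-1},\qquad B_{ik}^2\le\min(16h_i/d,\ 32\delta_i). \tag{10}$$

This lets us add a mean direction $\mu\in\mathbb S^{d-1}$ and individual concentrations.

**Corollary 2.** *Let $p\ge1$, and let the density be proportional to*

$$\exp\Big(\sum_i\kappa_i\mu'x_i+\sum_{i<j}\kappa_{ij}x_i'x_j\Big),\qquad\kappa_i,\kappa_{ij}\ge0.$$

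*Let $N_i$ consist of $i$ and its neighbors, and suppose that $|N_i|\le\Delta$ for all $i$. Put $m_i=E\mu'x_i$ and $S=(Ex_i'x_j-m_im_j)$. Then for all $i$ and all $j\ne i$,*

$$\big|\kappa_{ij}+(d-1)(S^{-1})_{ij}\big|\le1+4\Delta,\qquad\Big|\kappa_i-(d-1)\sum_{k\in N_i}(S^{-1})_{ik}m_k\Big|\le10\Delta^2.$$

*Proof.* Add a vertex $0$ with $\kappa_{0i}=\kappa_i$. The given model is the enlarged network conditioned on $x_0=\mu$, and this conditioning does not change the law of the inner products. By the Schur complement formula, $(S^{-1})_{ij}=\omega_{ij}$ for $i,j\ge1$. As $\delta_i\le\Delta$ for $i\ge1$, Theorem 1 gives the first bound.

By Equation 9 and entry $(i,0)$ of Equation 10,

$$\kappa_i-(d-1)\sum_{k\in N_i}\omega_{ik}m_k=\Gamma_{ii}m_i-\sum_{k\in N_i\setminus\{i\}}\big(\kappa_{ik}+(d-1)\omega_{ik}\big)m_k+B_{i0}.$$

In absolute value this is at most $4\Delta+(\Delta-1)(1+4\Delta)+\sqrt{32\Delta}\le10\Delta^2$. □

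## 3. High Concentration

Let $W=(w_{kl})$ be attractive with a connected graph, and orient its edges arbitrarily. For an edge $\alpha=(k,l)$, let $b_\alpha\in\mathbb R^p$ have entry $\sqrt{w_{kl}}$ at $k$, entry $-\sqrt{w_{kl}}$ at $l$, and zeros elsewhere. Put

$$L=\sum_\alpha b_\alpha b_\alpha',\qquad Y_{\alpha\beta}=b_\alpha'L^+b_\beta,$$

where $L^+$ is the pseudoinverse. Then $Y$ is the symmetrized transfer current matrix of the weighted graph (Burton and Pemantle 1993). Let $y_{ij}=Y_{\alpha\alpha}$ if an edge $\alpha$ joins $i$ and $j$, and $y_{ij}=0$ otherwise.

**Theorem 2.** *Fix $d\ge2$ and $W$ as above, and let $K=tW$. Then for $i\ne j$,*

$$\lim_{t\to\infty}\big(\kappa_{ij}+(d-1)\omega_{ij}\big)=y_{ij}-\frac12\sum_{\alpha\ni i}\sum_{\beta\ni j}Y_{\alpha\beta}^2.$$

*Proof.* By rotation invariance we may fix $x_1=u$. The density is proportional to $\exp(-\frac t2\sum_{k<l}w_{kl}\|x_k-x_l\|^2)$, and by connectedness the sum is at least a positive multiple of $\sum_k\|x_k-u\|^2$. Laplace's method shows that the vectors $\sqrt t(x_k-u)$ converge jointly, in distribution and with all moments, to Gaussian vectors in $u^\perp$. The $d-1$ coordinate fields of the limit are independent, each with density proportional to $e^{-z'Lz/2}$ on $\{z\in\mathbb R^p:z_1=0\}$.

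Consequently the variables $U_\alpha=\kappa_\alpha(1-q_\alpha)$ converge with all moments to $\|\xi_\alpha\|^2/2$, where the $\xi_\alpha$ are centered and jointly Gaussian with $E\xi_\alpha\xi_\beta'=Y_{\alpha\beta}I_{d-1}$. Moreover, $t(1-q_{kl})$ has bounded moments for all $k,l$. Since $H_i$ differs from $-\sum_{\alpha\ni i}U_\alpha$ by a constant,

$$\tau_{ij}\to y_{ij},\qquad\operatorname{Cov}(H_i,H_j)\to\frac{d-1}2\sum_{\alpha\ni i}\sum_{\beta\ni j}Y_{\alpha\beta}^2,\qquad B=O(1/t).$$

As $r_i$ is the residual of $(H_i-h_i)x_i$, we have

$$(d-1)\Gamma_{ij}=E\big((H_i-h_i)(H_j-h_j)q_{ij}\big)-(B\Omega B')_{ij}.$$

Equation 4 gives $\Omega=O(t)$, so the right side equals $\operatorname{Cov}(H_i,H_j)+O(1/t)$. Now apply Equation 9. □

The limit does not depend on $d$. For a single edge it is $1/2$, in agreement with Theorem 4 of Hornik and Grün (2012).

**Corollary 3.** *For all $d\ge2$ and $\Delta\ge2$, there is a sequence of attractive networks of maximal degree $\Delta$ along which $|\kappa_{12}+(d-1)\omega_{12}|\to(\Delta-1)/8$.*

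*Proof.* Join vertices $1$ and $2$ by $\Delta$ disjoint paths of length two, with unit weights, all oriented from $1$ to $2$. Then $I-Y$ is the orthogonal projection onto the flows that are constant along each path and whose path values sum to zero. If $\alpha$ is the first edge of path $k$ and $\beta$ the second edge of path $l$, it follows that $Y_{\alpha\beta}=-\frac12(1_{k=l}-1/\Delta)$. The squares of these numbers add up to $(\Delta-1)/4$, and $y_{12}=0$. □

The order of Equation 2 in the maximal degree is thus optimal in every dimension. The sign condition is needed as well.

**Theorem 3.** *Fix $d\ge2$, and let $p=3$ and $\kappa_{12}=\kappa_{13}=\kappa_{23}=-t$. Then $\kappa_{12}+(d-1)\omega_{12}\sim-t/d$ as $t\to\infty$.*

*Proof.* The density is proportional to $e^{-t\|M\|^2/2}$ with $M=x_1+x_2+x_3$. The set $\{M=0\}$ is non-empty. At its points the three vectors are not collinear, so their tangent spaces span $\mathbb R^d$. Hence under the uniform distribution $M$ has a continuous positive density near $0$.

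Writing $\rho$ for the common off-diagonal entry of $C$, we obtain $3(1+2\rho)=E\|M\|^2\sim d/t$. Therefore

$$\omega_{12}=\frac{-\rho}{(1-\rho)(1+2\rho)}\sim\frac td,$$

which gives the claim. □

## 4. Estimation from Samples

Fix a non-empty edge set $\mathcal E$, and suppose that $\hat\rho_{ij}<1$ for all $i\ne j$. Let $\hat K$ maximize the likelihood over attractive matrices supported on $\mathcal E$. The maximum exists because, for every $\epsilon>0$, $\log Z(K)\ge(1-\epsilon)\sum_{i<j}\kappa_{ij}-O(1)$ uniformly over attractive $K$. Theorem 1 applies to $\hat K$, but involves the fitted matrix $C(\hat K)$, which may differ from $\hat C$.

For a comparison that uses only the data, let $G=(g_{ij})$ maximize

$$\log\det G-\operatorname{tr}(G\hat C)$$

over positive definite matrices whose off-diagonal entries are non-positive and supported on $\mathcal E$. This is the Gaussian MLE under total positivity (Slawski and Hein 2015; Lauritzen, Uhler, and Zwiernik 2019). It exists because every feasible $G$ has $\sum_{i\ne j}|g_{ij}|<\operatorname{tr}G$, so that $\operatorname{tr}(G\hat C)$ is at least a fixed positive multiple of $\operatorname{tr}G$.

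Let $\tilde K$ have off-diagonal entries $\tilde\kappa_{ij}=-(d-1)g_{ij}$ and zero diagonal. We measure errors relative to the local scale

$$\lambda_i(K)=d-1+\sum_k\kappa_{ik}\hat\rho_{ik}.$$

**Theorem 4.** *For any data with $\hat\rho_{ij}<1$ for all $i\ne j$,*

$$\frac1{2|\mathcal E|}\sum_{(i,j):\,\{i,j\}\in\mathcal E}\frac{(\hat\kappa_{ij}-\tilde\kappa_{ij})^2}{\lambda_i(\hat K)\,\lambda_j(\tilde K)}\le\frac9{d-1}.$$

*Proof.* Let $C$, $A$ and $\tau_{ij}$ refer to $\hat K$. Put $\Sigma=G^{-1}=(\sigma_{ij})$ and $\tilde A=(d-1)G$. The optimality conditions for the two problems are as follows.

- On $\mathcal E$, $\rho_{ij}\ge\hat\rho_{ij}$, with equality if $\hat\kappa_{ij}>0$.
- On $\mathcal E$, $\sigma_{ij}\ge\hat\rho_{ij}$, with equality if $g_{ij}<0$. Also, $\sigma_{ii}=1$ for all $i$.

They imply that $A_{ii}=\lambda_i(\hat K)$ and $\tilde A_{ii}=\lambda_i(\tilde K)$. Both numbers are at least $d-1$, as $h_i\ge0$ and $g_{ii}\ge1/\sigma_{ii}$.

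By Equation 8, $(d-1)A^{-1}\preceq C$. Hence

$$\operatorname{tr}(\tilde AA^{-1})\le\operatorname{tr}(GC)\le\operatorname{tr}(G\hat C)=p.$$

The off-diagonal entries of $A$ are non-positive. They vanish unless $\hat\kappa_{ij}>0$, in which case $\sigma_{ij}\ge\rho_{ij}$. So by Equation 7 and Lemma 1,

$$\operatorname{tr}(A\tilde A^{-1})\le\frac{\operatorname{tr}(AC)}{d-1}=p+\frac{\sum_{i\ne j}\tau_{ij}\rho_{ij}}{d-1}\le p+\frac{2|\mathcal E|}{d-1}.$$

With $D=A-\tilde A$, adding the two bounds gives $\operatorname{tr}(DA^{-1}D\tilde A^{-1})\le2|\mathcal E|/(d-1)$.

A positive definite matrix $V$ with non-positive off-diagonal entries satisfies $V\preceq2\operatorname{diag}V$. Indeed, $z'(2\operatorname{diag}V-V)z\ge|z|'V|z|$, where $|z|$ is taken entrywise. Applying this to $A$ and $\tilde A$ yields

$$\frac1{2|\mathcal E|}\sum_{i,j}\frac{D_{ij}^2}{A_{ii}\tilde A_{jj}}\le\frac4{d-1}.$$

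Finally, $\hat\kappa_{ij}-\tilde\kappa_{ij}=\tau_{ij}-D_{ij}$ with $0\le\tau_{ij}\le1$. By Minkowski's inequality, the square root of the quantity in the theorem is at most $2/\sqrt{d-1}+1/(d-1)\le3/\sqrt{d-1}$. □

Now let the graph be unknown. When $p>nd$ the matrix $\hat C$ is singular, so we invert it approximately, using the constrained $\ell_1$ method and the error decomposition of Cai, Liu, and Luo (2011). Write $\|\cdot\|_{\max}$ for the largest absolute entry. For $\Lambda\ge1$, let $\Theta^*$ minimize $\|T\hat C-I\|_{\max}$ over all matrices $T$ whose absolute row sums are at most $\Lambda$. This is a linear program. Put $\kappa^*_{ij}=-(d-1)\Theta^*_{ij}$.

**Theorem 5.** *Let $K$ be attractive with $\sum_j\kappa_{ij}\le w(d-1)$ for all $i$, and take $\Lambda=1+2w$. Let $\hat C$ be computed from $n\ge1$ independent observations of the network. Let $0<\eta<1$, and suppose that*

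$$\epsilon:=\sqrt{\frac{32\log(p^2/\eta)}{nd}}\le\frac12.$$

*Then with probability at least $1-\eta$,*

$$\max_{i\ne j}\frac{|\kappa^*_{ij}-\kappa_{ij}|}{d-1}\le2\Lambda^2\Big(\epsilon+\frac3d\Big).$$

*Proof.* Chernoff's bound and Lemma 3 with $s=\pm d\epsilon/16$ give

$$P(|\hat\rho_{ij}-\rho_{ij}|>\epsilon)\le2e^{-nd\epsilon^2/32}.$$

Hence $\|\hat C-C\|_{\max}\le\epsilon$ with probability at least $1-\eta$. We work on this event.

The absolute row sums of $\Theta$ are at most $\Lambda$. By Equation 10,

$$\|\Theta C-I\|_{\max}\le\frac{4\sqrt w}{d-1}\le\frac{3\Lambda}d,$$

where we used $d-1\ge d/2$ and $\Lambda\ge2\sqrt{2w}$. Thus $\|\Theta\hat C-I\|_{\max}\le\Lambda(\epsilon+3/d)$, and by minimality the same bound holds for $\Theta^*$. Since $\Theta$ and $\hat C$ are symmetric, each term on the right of

$$\Theta^*-\Theta=\Theta^*(I-\hat C\Theta)+(\Theta^*\hat C-I)\Theta$$

has entries of absolute value at most $\Lambda^2(\epsilon+3/d)$. □

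Suppose in addition that every non-zero coupling is at least $b(d-1)$, where $0<b\le w$. If $4\Lambda^2(\epsilon+3/d)<b$, then thresholding $\kappa^*_{ij}$ at $b(d-1)/2$ recovers the graph with probability at least $1-\eta$. A single observation therefore suffices once $d$ exceeds an absolute constant times $\Lambda^4b^{-2}\log(p^2/\eta)$. The number $w$ need not be small, so this covers attractive networks at and beyond a phase transition.
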